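\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Zipf's law in ensembles of ontologies with multiple inheritance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zipf's law in annotation data has been attributed to the tree structure of the underlying ontology, yet real ontologies are not trees. We study Gibbs ensembles of rooted directed acyclic graphs on $n$ classes, with a bounded number of children per term, no pass-through terms, and $r=O(n)$ links in excess of a tree. Each term pays a cost that depends on the fraction of objects to which it applies. For non-decreasing costs of logarithmic growth, at any fixed temperature, we prove that the $j$th broadest term applies to a fraction of order $1/j$. This holds for arbitrary class probabilities, up to a rank set by the most probable class. Tree-like structure emerges without being imposed: with high probability the terms that apply to a fraction much larger than $\sqrt{r}/n$ form a tree. For equally likely classes, and among non-decreasing costs of bounded logarithmic slope, logarithmic growth is also necessary for Zipf's law. For equally likely classes and at most two children per term we determine, up to constant factors, the expected amount of multiple inheritance at each scale.
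\end{abstract}
\maketitle

\section{Introduction}

The frequencies with which terms of the Gene Ontology are used to annotate genes follow Zipf's law \cite{Kalankesh}. Hoyle and Brass \cite{HB} explained this with a lattice gas model of annotation. In their model the expected frequency of a term $t$ is governed by $\NN_t$, the total probability of the classes below $t$ in the ontology graph. They showed that in a regular tree the $j$th largest value of $\NN_t$ is of order $1/j$, and they observed nearly the same law in the cellular component ontology. That ontology is a directed acyclic graph (DAG), in which a term may have several parents. Their account therefore rests on two unproved assertions: that an informative ontology is tree-like, and that tree-like ontologies obey Zipf's law.

Hoyle and Brass also introduced an ensemble of ontologies weighted by their information content. They considered the sum over general DAGs unlikely to be tractable, and evaluated it on regular trees. Here we analyse an ensemble of this kind over DAGs with an extensive amount of multiple inheritance. We find that both assertions become theorems once terms are charged for their lack of specificity, and that Shannon information is, in a precise sense, the weakest charge that yields Zipf's law.

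\subsection{From trees to multiple inheritance}

For trees much is known. The fraction of nodes with at least $k$ descendants is of order $1/k$ in supercritical branching trees \cite{DLR}, in many growth and splitting models \cite{Aldous,HIJ}, and in empirical classifications \cite{Caldarelli}. Manin \cite{Manin} proposed a related explanation of Zipf's law through hierarchies of word meanings. The law is not automatic, since for a uniformly random tree the fraction is of order $k^{-1/2}$ \cite{Aldous}. The closest relatives of our ensemble are the Gibbs fragmentation trees of McCullagh, Pitman and Winkel \cite{MPW}, whose weight is a product over nodes of a function of the number of leaf descendants. Their analysis uses the conditional independence of disjoint subtrees.

Second parents destroy this independence, and they can change the exponent. When a DAG grows by joining each new node to an average of $D$ randomly chosen older nodes, the rank exponent is $D$ and not $1$ \cite{PangMaslov,Mazzolini}; Janson \cite{Janson} gives rigorous results on reachability in such graphs. Recent work on phylogenetic networks \cite{YuZhang,Batle,MaciaStufler} counts DAGs of a similar type, or studies uniformly random ones. We know of no earlier analysis of DAGs weighted through the sets of leaves below their nodes. Such weights are non-local, because one new link can alter every term above it.

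In Section \ref{sec:theory} we define the ensemble and state three theorems. Section \ref{sec:moves} derives inequalities from local rearrangements of the graph, and Section \ref{sec:zipf} combines them to obtain Zipf's law. Section \ref{sec:converse} proves the converse, and Section \ref{sec:multi} measures the multiple inheritance that remains. In Section \ref{sec:conc} we discuss the scope of the results. Two technical estimates are proved in the appendices.

\section{Statistical mechanical theory of ontologies with multiple inheritance \label{sec:theory}}

\subsection{The ensemble}

Fix an integer $b\ge2$ and a number $\rho>0$. There are $n\ge2$ classes, with positive probabilities $\pi_1,\dots,\pi_n$. Links run from a parent (the tail) to a child (the head). By an \emph{ontology} we mean a finite DAG $\HH$, whose nodes are called terms, with the following properties.
\begin{enumerate}
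\item[(i)] Its leaves are the $n$ classes, and exactly one term, the root, has no parent. We give the root one incoming link without a tail, called the stem.
\item[(ii)] Every non-leaf term has an ordered list of at most $b$ outgoing links. Parallel links are allowed.
\item[(iii)] There are no pass-through terms, that is, terms with exactly one incoming and exactly one outgoing link.
\end{enumerate}
Isomorphic ontologies, with the same leaf labels and link orders, are identified. Any term or link can be located by a sequence of list positions starting at the root, so no symmetry factors arise.

Let $d^-_t$ and $d^+_t$ be the numbers of links entering and leaving $t$. The \emph{excess} $r=\sum_t(d^-_t-1)$ is the number of links beyond those of a spanning tree. We write $\DD_r$ for the set of ontologies of excess $r$, and always assume $0\le r\le\rho n$. Counting links shows that $d_t^+-1$ sums to $n+r-1$ over the non-leaf terms. By (iii), at most $r$ terms have $d^+_t=1$. Hence the number $m$ of non-leaf terms satisfies
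\begin{equation}
m\;\le\;n+2r\;. \label{eq:m}
\end{equation}

A term is \emph{above} every term that can be reached from it, including itself. Let $\NN_t$ be the total probability of the classes below $t$, and call $k_t=n\NN_t$ the \emph{breadth} of $t$. For equally likely classes this is the number of distinct leaf descendants. The breadth of a link is that of its head. Given a cost function $\phi$, we put
\begin{equation}
w(\HH)=\exp\Big(-\sum_{t\ \mathrm{non\text{-}leaf}}\phi(k_t)\Big),\qquad
Z_r=\sum_{\HH\in\DD_r}w(\HH),\qquad \PP_r(\HH)=\frac{w(\HH)}{Z_r}\;.
\end{equation}
We call $-\log w$ the energy and write $\EE_r$ for expectation. The basic example is
\begin{equation}
\phi(k)\;=\;\phi_0-\omega\log k\;. \label{eq:info}
\end{equation}
Among ontologies with the same number of terms, $w$ is then proportional to the factor $\exp(\omega\sum_t\log\NN_t)$ of \cite{HB}. There $\omega$ was taken positive in order to limit the size of the ontology. Here the size is limited by Eq.(\ref{eq:m}), so both signs make sense, and $\omega<0$ favours informative terms.

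More generally, for $0<a\le A$ we call $\phi$ \emph{$(a,A)$-admissible} if $|\phi(1)|\le A$ and
\begin{equation}
\max\Big\{0,\;a\log\frac{k'}{k}-A\Big\}\;\le\;\phi(k')-\phi(k)\;\le\;A\log\frac{k'}{k}
\qquad(0<k\le k')\;. \label{eq:adm}
\end{equation}
This includes Eq.(\ref{eq:info}) for every $\omega<0$. A positive multiple of an admissible cost is admissible, so the temperature is arbitrary. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $a,A,b,\rho$ and may change from line to line.

\subsection{Zipf's law and tree-like structure}

Define
\begin{equation}
R(k)=\#\{t:k_t\ge k\}\;,\qquad X(k)=\sum_{t:\,k_t\ge k}(d^-_t-1)\;.
\end{equation}
For $k\le n$, the terms of breadth at least $k$ form a tree exactly when $X(k)=0$. Let $\NN_{(j)}$ be the $j$th largest of the $\NN_t$.

One half of Zipf's law holds in every ontology. Put $x=\max(\NN_{(j)},\pi_{\max})$ and suppose $x<1$. Fewer than $j$ terms have $\NN_t>x$. They include the root and no leaf, so every class lies below a link from one of them to a term with $\NN_t\le x$. Thus $bjx\ge1$, which is also true when $x=1$. It follows that
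\begin{equation}
\frac{1}{bj}\;\le\;\NN_{(j)}\;\le\;\frac{S}{j}\;,\qquad\text{where}\quad
S=\max_j\,j\NN_{(j)}=\sup_{k>0}\frac{kR(k)}{n}\;. \label{eq:zipf}
\end{equation}
The lower bound holds for $j<1/(b\pi_{\max})$, and for all ranks if the classes are equally likely. We therefore say that the ensemble \emph{obeys Zipf's law} if $S$ is bounded in probability as $n\to\infty$.

\begin{theorem}\label{thm:main}
Let $\phi$ be $(a,A)$-admissible and $r\le\rho n$. For arbitrary class probabilities,
\begin{equation}
\PP_r(S>s)\le Ce^{-cs}\quad(s>0)\;,\qquad\quad \EE_rX(k)\le\frac{Cr}{k^2}\quad(k\ge1)\;.
\end{equation}
In particular, for $1\le k\le n$ the terms of breadth at least $k$ form a tree with probability at least $1-Cr/k^2$.
\end{theorem}

\begin{theorem}\label{thm:conv}
Let the classes be equally likely, let $r=r_n\le\rho n$, and let $\phi$ not depend on $n$.
\begin{enumerate}
\item[(a)] Suppose $0\le\phi(k')-\phi(k)\le A\log(k'/k)$ for $1\le k\le k'$. The ensemble obeys Zipf's law if and only if
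\begin{equation}
\inf_{k\ge1}\,[\phi(Bk)-\phi(k)]>0\quad\text{for some }B>1\;. \label{eq:growth}
\end{equation}
\item[(b)] For the cost in Eq.(\ref{eq:info}), the ensemble obeys Zipf's law if and only if $\omega<0$.
\end{enumerate}
In both parts, $S\to\infty$ in probability when the law fails.
\end{theorem}

\begin{theorem}\label{thm:multi}
Let the classes be equally likely, $\phi$ be $(a,A)$-admissible, $r\le\rho n$ and $1\le k\le cn$. Then $\EE_rX(k)\ge c\,r\,k^{-2}e^{-\phi(k)}$. If $b=2$, then also $\EE_rX(k)\le C\,r\,k^{-2}e^{-\phi(k)}$.
\end{theorem}

\section{Local rearrangements of an ontology \label{sec:moves}}

We do not evaluate $Z_r$. Instead we compare ontologies that differ by a local move, and count the moves in both directions, as in the switching method of McKay \cite{McKay}. The moves themselves, inserting a link and exchanging the heads of two links, are familiar in phylogenetics; see \cite{Batle} for a recent use of insertion in counting networks. Our task is to control their non-local effect on the energy.

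In this section and the next $\phi$ is $(a,A)$-admissible. By Eq.(\ref{eq:adm}) we can fix $\delta=\delta(a,A,b)\in(0,1/b)$ such that
\begin{equation}
e^{-[\phi(k)-\phi(b\delta k)]}\;\le\;\frac{1}{2b^3}\qquad\text{for all }k>0\;. \label{eq:delta}
\end{equation}
A link is \emph{cut at level $y$} if its tail has breadth at least $y$ and its head has breadth less than $y$. There are at most $bR(y)$ such links.

\subsection{The chemical potential of a link}

A link $u\to v$ is \emph{removable} if $d^+_u\ge2$ and $d^-_v\ge2$. To remove it, we delete it and then suppress $u$ or $v$ if it has become a pass-through term, by merging its two remaining links. This turns $\HH\in\DD_r$ into some $\HH'\in\DD_{r-1}$, and no breadth increases.

Let $Y(k)$ be the number of removable links of breadth at least $k$. Then
\begin{equation}
X(k)\;\le\;Y(k)\;\le\;2X(k)\;. \label{eq:XY}
\end{equation}
To see this, let $P\le X(k)$ be the number of terms with $k_t\ge k$ and $d^-_t\ge2$. Exactly $X(k)+P$ links enter these terms. If such a link is not removable, then it is the only link leaving its tail, and by (iii) that tail is itself one of the $P$ terms. So at most $P$ of the links are not removable, which proves Eq.(\ref{eq:XY}). In particular an ontology in $\DD_r$ has at most $2r$ removable links.

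\begin{lemma}\label{lem:chem}
For $1\le r\le\rho n$ we have $Z_{r-1}\le Crn^{-2}Z_r$.
\end{lemma}

\begin{proof}
Number the classes so that $\pi_1\le\dots\le\pi_n$. For $\HH'\in\DD_{r-1}$ let $\theta_i$ be the sum of $\pi_i/\NN_t$ over the non-leaf terms $t$ above class $i$. Each such term contributes exactly $1$ to $\sum_i\theta_i$, so $\sum_i\theta_i\le(1+2\rho)n$. Each of the conditions
\[
i>n/4\;,\qquad\pi_i\le4/n\;,\qquad\theta_i\le4(1+2\rho)
\]
fails for at most $n/4$ classes. Choose $i$ satisfying all three, and any $i'\le i$. There are at least $n^2/16$ choices.

Subdivide one link entering $i$ by a new term, and give this term a second link, to $i'$. The new term has breadth at most $8$. An old term changes only if it lies above $i$, and then its breadth grows by a factor at most $1+\pi_i/\NN_t$. The energy therefore rises by at most $\phi(8)+A\theta_i\le C$. The new link is removable, and removing it recovers $\HH'$, $i$ and $i'$. Hence $(n^2/16)e^{-C}Z_{r-1}\le2rZ_r$.
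\end{proof}

\subsection{Screening of multiple inheritance}

A \emph{site} of an ontology is a term or a link, possibly the stem. When $f=(u\to v)$ is removed from $\HH$, its \emph{tail site} $\sigma$ in $\HH'$ is $u$ if $u$ survives, and otherwise the merged link that replaces $u$. Its \emph{head site} $\tau$ is defined in the same way from $v$, and has the same breadth as $f$. The pair $(\HH,f)$ is determined by $\HH'$, $\sigma$, $\tau$ and the position of $f$ in the list of $u$. (If $\sigma$ and $\tau$ are the same link, acyclicity places $u$ above $v$.)

There are of order $n$ possible tail sites. The next lemma shows that, for a broad head, most of them are too expensive to matter.

\begin{lemma}\label{lem:screen}
Let $r\ge1$ and $1\le k\le n$. For each $\HH'\in\DD_{r-1}$ let $T=T(\HH')$ be a set of sites. Let $Y_T(\HH)$ count the removable links of breadth at least $k$ whose removal gives a head site in $T$. Then
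\begin{equation}
Z_r\,\EE_rY_T\;\le\;C\,Z_{r-1}\,\EE_{r-1}\big[\,|T|\,R(\delta k)\big]\;. \label{eq:screen}
\end{equation}
If we count only links whose tail is suppressed, the right-hand side may be multiplied by $e^{-\phi(k)}$.
\end{lemma}

\begin{proof}
For a term $\sigma$ of $\HH'$ let $\nu(\sigma)$ be the number of terms above it that have breadth less than $\delta k$. For a link use the value at its tail, and for the stem use $0$.

If $\sigma$ is the tail site, all the terms counted by $\nu(\sigma)$ have breadth at least $k$ in $\HH$. By Eq.(\ref{eq:delta}), each contributes a factor at most $1/(2b)$ to $w(\HH)/w(\HH')$. Every other term of $\HH'$ contributes at most $1$. Each suppressed term contributes at most $e^{-\phi(k)}\le e^A$. Thus
\[
w(\HH)\;\le\;C\,(2b)^{-\nu(\sigma)}\,w(\HH')\;,
\]
with an extra factor $e^{-\phi(k)}$ if the tail is suppressed.

Every term $t$ of $\HH'$ is the end of a path that starts at a term of breadth at least $\delta k$ and then visits $l\ge0$ terms of breadth less than $\delta k$. For this path $\nu(t)\ge l$, and there are at most $b^lR(\delta k)$ such paths. Hence $\sum_t(2b)^{-\nu(t)}\le2R(\delta k)$. Including the links gives $\sum_\sigma(2b)^{-\nu(\sigma)}\le(2b+3)R(\delta k)$. It remains to sum over $\tau\in T$, over the $b$ list positions, and over $\HH'$.
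\end{proof}

At most $(b+2)R(k)$ sites have breadth at least $k$. Taking $T$ to be this set, and using Eq.(\ref{eq:XY}) and Lemma \ref{lem:chem}, we obtain
\begin{equation}
\EE_rX(k)\;\le\;\frac{Cr}{n^2}\,\EE_{r-1}\big[R(k)R(\delta k)\big]\qquad(r\ge1,\ 1\le k\le n)\;. \label{eq:XR}
\end{equation}

\subsection{Suppression of long chains}

Eq.(\ref{eq:XR}) bounds multiple inheritance in terms of the number of broad terms. We now prove a bound in the opposite direction.

\begin{lemma}\label{lem:chain}
For $0<k\le n$,
\begin{equation}
\EE_rR(k)\;\le\;\frac{10}{\delta k}\Big(n+\int_0^{k}\EE_rX(x)\,dx\Big)\;. \label{eq:RX}
\end{equation}
\end{lemma}

\begin{proof}
Put $y=\delta k$, and let $G$ be the set of terms of breadth at least $y$. Every parent of a term of $G$ is in $G$. Let $d^G_t$ be the number of links from $t$ into $G$, let $M$ be the number of $t\in G$ with $d^G_t=0$, and write $X=X(y)$. Call $t\in G$ \emph{ordinary} if $d^-_t=d^G_t=1$, and \emph{special} otherwise. Let $\Pi$ be the number of links $u\to v$ whose ends are both ordinary and both of breadth at least $k$.

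\emph{Counting terms.} Counting the links that enter $G$ gives $\sum_{t\in G}(d^G_t-1)=X-1$. So at most $M+X$ terms have $d^G_t\ge2$. There are therefore at most $2(M+X)$ special terms, and at most $3(M+X)$ links enter them. The ordinary terms form disjoint paths, each followed by its own link into a special term. On each path the terms of breadth at least $k$ form an initial segment. Hence
\begin{equation}
R(k)\;\le\;\Pi+5(M+X)\;. \label{eq:c1}
\end{equation}

\emph{Bounding $\Pi$.} Take a link $u\to v$ counted by $\Pi$, and let $v\to t$ be the link from $v$ into $G$. By (iii), $u$ has a link $u\to t'$ with $t'\notin G$. Exchange the heads of these two links, so that they become $v\to t'$ and $u\to t$. All degrees are preserved. Neither $t$ nor $t'$ lies above $u$ or $v$, so no cycle is created and the result is in $\DD_r$.

The classes below $u$ are unchanged, and $u$ is the only parent of $v$. So only the breadth of $v$ changes, and it falls below $b\delta k$. By Eq.(\ref{eq:delta}) the weight is multiplied by at least $2b^3$. To undo the move it suffices to specify $u$, which still has breadth at least $k$, and three list positions. Therefore
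\begin{equation}
\EE_r\Pi\;\le\;\tfrac12\,\EE_rR(k)\;. \label{eq:c2}
\end{equation}

\emph{Bounding $M+X$.} The links that enter terms outside $G$ have total breadth $\sum_{t\notin G}d^-_tk_t$. Among them, those that leave a given non-leaf term $t\notin G$ have total breadth at least $k_t$. The links cut at level $y$ therefore have total breadth at most
\[
\sum_{\text{leaves }t\notin G}k_t\;+\;\sum_{t\notin G}(d^-_t-1)k_t\;.
\]
Each of the $M$ terms is either a leaf in $G$, or the tail of cut links of total breadth at least $y$. The breadths of all leaves sum to $n$. Consequently
\begin{equation}
y(M+X)\;\le\;n+\sum_t(d^-_t-1)\min(k_t,y)\;=\;n+\int_0^yX(x)\,dx\;. \label{eq:c3}
\end{equation}
Eqs.(\ref{eq:c1})--(\ref{eq:c3}) give the lemma.
\end{proof}

\section{The emergence of Zipf's law \label{sec:zipf}}

Eqs.(\ref{eq:XR}) and (\ref{eq:RX}) form a feedback loop: few broad terms imply little multiple inheritance, and little multiple inheritance implies few broad terms. The first inequality is quadratic. To close the loop we need a starting estimate and control of fluctuations.

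\subsection{A starting estimate and a fluctuation bound}

The starting estimate is weak, and is proved in \ref{app:apriori}.

\begin{lemma}\label{lem:apriori}
With $\PP_r$-probability at least $1-e^{-n}$, we have $R(k)\le Cn/\log k$ for all $k\ge2$.
\end{lemma}

Since $R\le2n+2r$ always, it follows that any random variable $F$ with $0\le F\le2n+2r$ satisfies
\begin{equation}
\EE_r[F\,R(\delta k)]\;\le\;\frac{Cn}{\log(\delta k)}\,\EE_rF+Cn^2e^{-n}\qquad(\delta k\ge2)\;. \label{eq:weak}
\end{equation}

For the fluctuations we use the convexity of the free energy. Tilting the ensemble by a smoothed version of $R(k)$ merely replaces $\phi$ by another admissible cost.

\begin{lemma}\label{lem:tilt}
Let $0<\gamma\le1$. Suppose that, for every $(a,A)$, the bound $\EE_rR(k)\le Cnk^{-\gamma}$ holds for all $(a,A)$-admissible costs and all $0<k\le n$. Then, for the same costs and the same $k$,
\begin{equation}
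\PP_r\big(R(k)>Cnk^{-\gamma}+s\big)\le e^{-s/2}\quad(s>0)\;,\qquad\EE_rR(k)^2\le Cn^2k^{-2\gamma}\;. \label{eq:tilt}
\end{equation}
\end{lemma}

\begin{proof}
For $k\le1$ this follows from Eq.(\ref{eq:m}). For $k>1$ put $B=e^{(A+1)/a}$ and
\[
h(x)=\min\big\{1,\max\{0,\phi(x)-\phi(k/B)\}\big\}\;,\qquad F=\sum_{t\ \mathrm{non\text{-}leaf}}h(k_t)\;.
\]
The function $h$ vanishes for $x\le k/B$ and equals $1$ for $x\ge k$. At most $n/k$ leaves have breadth at least $k$, so $R(k)-n/k\le F\le R(k/B)$.

Each increment of $\tilde\phi=\phi-h/2$ lies between one half of the corresponding increment of $\phi$ and the whole of it. So $\tilde\phi$ is $(a/2,A+1)$-admissible. Let $\tilde\EE_r$ denote expectation for this cost. By Jensen's inequality and the hypothesis,
\[
\EE_re^{F/2}\;=\;\frac{1}{\tilde\EE_re^{-F/2}}\;\le\;\exp\big(\tfrac12\tilde\EE_rF\big)\;\le\;\exp(Cnk^{-\gamma})\;.
\]
Markov's inequality gives the tail bound. The bound on the second moment follows because $nk^{-\gamma}\ge1$.
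\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\bar R(k)$ and $\bar X(k)$ be the maxima of $\EE_rR(k)$ and $\EE_rX(k)$ over $0\le r\le\rho n$. Put $W(k)=n+\int_0^k\bar X(x)\,dx$. Lemma \ref{lem:chain} gives $\bar R(k)\le CW(k)/k$, and trivially $W(k)\le(1+\rho k)n$. We go round the loop three times. Each pass applies to all admissible costs, as Lemma \ref{lem:tilt} requires.

\medskip\noindent\underline{\bf First pass.} Let $2/\delta\le k\le n$. Since $\bar R(k)\ge1$, Eqs.(\ref{eq:XR}) and (\ref{eq:weak}) give
\[
\bar X(k)\;\le\;\frac{C\bar R(k)}{\log(\delta k)}+Cne^{-n}\;\le\;\frac{C\bar R(k)}{\log(\delta k)}\;\le\;\frac{C}{\log(\delta k)}\,\frac{W(k)}{k}\;.
\]
So there is a constant $k_0$ such that $W'(k)\le W(k)/(4k)$ almost everywhere on $[k_0,n]$. Integrating gives $W(k)\le Cnk^{1/4}$ for $1\le k\le n$. Together with Eq.(\ref{eq:m}) for $k<1$, this shows that $\bar R(k)\le Cnk^{-3/4}$ for $0<k\le n$.

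\medskip\noindent\underline{\bf Second pass.} Apply Lemma \ref{lem:tilt} with $\gamma=3/4$. Since $R(k)\le R(\delta k)$, Eq.(\ref{eq:XR}) gives $\bar X(k)\le Cnk^{-3/2}$ for $1\le k\le n$. This bound is integrable at infinity. Hence $W\le Cn$, and $\bar R(k)\le Cn/k$ for $0<k\le n$.

\medskip\noindent\underline{\bf Third pass.} Apply Lemma \ref{lem:tilt} with $\gamma=1$. Eq.(\ref{eq:XR}) now gives $\EE_rX(k)\le Cr/k^2$; for $r=0$ or $k>n$ the left-hand side vanishes. Next let $s\ge1$. By Eq.(\ref{eq:tilt}), the inequalities
\[
R(n2^{-l})\;\le\;(C+s)2^l\qquad(l=0,1,2,\dots)
\]
all hold outside an event of probability at most $\sum_le^{-s2^l/2}\le Ce^{-s/2}$. Since $R$ is non-increasing, they imply $S\le2(C+s)$. This proves Theorem \ref{thm:main}. \qed

\subsection{Annotation frequencies}

Suppose that an ontology drawn from the ensemble is used to annotate $|{\mathcal O}|$ objects. In the maximum entropy lattice gas of \cite{HB}, with fugacity $z$ and field parameter $\lambda$, the expected frequency of term $t$ is
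\[
|{\mathcal O}|\,\frac{z\NN_t^{1-\lambda}}{1+z\NN_t^{-\lambda}}\;=\;\frac{|{\mathcal O}|}{\NN_t^{-1}+z^{-1}\NN_t^{\lambda-1}}\;.
\]
For $\lambda\le1$ this increases with $\NN_t$. Over the ranks covered by Eq.(\ref{eq:zipf}), the $j$th largest expected frequency is therefore $|{\mathcal O}|/(j+j^{1-\lambda}/z)$, up to factors that depend only on $b$, $\lambda$ and $S$. For sparse annotation, $zj^{\lambda}\le1$, this is of order $|{\mathcal O}|zj^{-(1-\lambda)}$. Theorem \ref{thm:main} thus establishes, in our ensemble of DAGs, the exponent $1-\lambda$ that Hoyle and Brass proposed for tree-like ontologies.

\section{The necessity of a logarithmic cost \label{sec:converse}}

In this section and the next the classes are equally likely, so $k_t$ is the number of classes below $t$.

\subsection{Zipf's law provides links at every scale}

Fix $s\ge1$ and put $\Lambda=4bs$. A \emph{$y$-link} is a link that is cut at level $\Lambda y$ and has breadth at least $y$. We say that a link lies above a class if its head does.

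\begin{lemma}\label{lem:cover}
Suppose $S\le s$ and $1\le y\le n/\Lambda$. For any set $I$ of at least $n/2$ classes, there are at least $n/(4\Lambda y)$ $y$-links with distinct heads, each lying above a class of $I$.
\end{lemma}

\begin{proof}
Every class lies below a link cut at level $\Lambda y$, and there are at most $bsn/(\Lambda y)=n/(4y)$ such links. Those of breadth less than $y$ cover at most $n/4$ classes. So the $y$-links cover at least $n/4$ classes of $I$, and each head covers fewer than $\Lambda y$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}

\noindent\underline{\bf Eq.(\ref{eq:growth}) holds.} If the infimum is $\eta>0$, then $\phi(k')-\phi(k)\ge\eta\log(k'/k)/\log B-\eta$ for $1\le k\le k'$. Set $\phi(k)=\phi(1)+A\log k$ for $k<1$, which does not affect the ensemble. After enlarging $A$, the cost is admissible and Theorem \ref{thm:main} applies.

\medskip\noindent\underline{\bf Eq.(\ref{eq:growth}) fails.} We may assume $A\ge1$. Fix $s\ge1$ and $K\ge\Lambda$, and put $L=16bs\Lambda$ and $J=2ALs$. Since Eq.(\ref{eq:growth}) fails, there is $y\ge1$ such that, with $k=Ky$,
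\begin{equation}
\phi\big((J+2L)k\big)-\phi(y)\;\le\;\frac{1}{JKs}\;. \label{eq:flat}
\end{equation}
All these numbers stay fixed while $n$ is taken large. Consider an ontology with $S\le s$. We show that a branch of breadth about $k$ can be cheaply exchanged with one of breadth about $y$, and that such moves far outnumber their inverses.

\emph{Cheap classes.} For a class $i$, let $\alpha_i$ be the number of terms above $i$ of breadth less than $k$, and let
\[
\beta_i\;=\sum_{t\text{ above }i,\ k_t\ge y}\big[\phi(k_t+2Lk)-\phi(k_t)\big]\;.
\]
Each term $t$ lies above $k_t$ classes, so $\sum_i\alpha_i\le kR(1)\le skn$. By Eq.(\ref{eq:flat}), the terms with $k_t<Jk$ contribute at most $(sn/y)\,Jk/(JKs)=n$ to $\sum_i\beta_i$. The remaining terms contribute at most $2ALk\,R(Jk)\le n$. So at least $3n/4$ classes have $\alpha_i\le8sk$ and $\beta_i\le16$. Call these classes \emph{cheap}.

\emph{Forks.} By Lemma \ref{lem:cover}, at least $n/(4\Lambda k)$ $k$-links lie above cheap classes. Choose one incoming link for each term of breadth at least $\Lambda k$, giving a spanning tree of these terms. Attach the $k$-links just found as separate pendant edges, and keep only the paths from the root to them. The resulting tree has at most $b$ children per node, so for large $n$ it has at least $n/(8b\Lambda k)$ branch points. At most $sn/(Lk)=n/(16b\Lambda k)$ of these have breadth $Lk$ or more. Call the others \emph{forks}. There are at least $n/(16b\Lambda k)$ forks. Each has breadth less than $Lk$, lies above a cheap class, and has two outgoing links of breadth at least $k$.

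\emph{The exchange.} Take a fork $u$ and one of these two links, $u\to v$. Apply Lemma \ref{lem:cover} to the cheap classes not below $u$, of which there are at least $n/2$ for large $n$. This gives at least $Kn/(4\Lambda k)$ $y$-links $u'\to v'$ that lie above a cheap class and whose tail $u'$ is not below $u$. Exchange heads, so that the two links become $u\to v'$ and $u'\to v$.

No child of $u$ lies above $u$ or $u'$. The same is true of $v'$, by acyclicity and because $k_{v'}<\Lambda y\le k$. So the result is in $\DD_r$, and the breadths of $v'$ and of the old children of $u$ are unchanged. In the new ontology $u$ and $u'$ both have breadth at least $k$; for $u$ this is ensured by its second broad link.

Only terms that were above $u$ or $u'$ change. They had breadth at least $y$, and each gains at most $k_v+k_{v'}\le2Lk$ classes. Since $u$ and $u'$ both lay above cheap classes, the energy rises by at most $32$, and the new value of $R(k)$ is at most $sn/k+8sk\le2sn/k$. The move is undone by specifying two links whose tails have breadth at least $k$, which can be done in at most $(2bsn/k)^2$ ways. For large $n$ we conclude that
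\[
\PP_r(S\le s)\;\frac{n}{16b\Lambda k}\;\frac{Kn}{4\Lambda k}\;\le\;e^{32}\Big(\frac{2bsn}{k}\Big)^2\;.
\]
Thus $\limsup_n\PP_r(S\le s)\le C(b,s)/K$. As $K$ and $s$ were arbitrary, $S\to\infty$ in probability. This proves (a), and also (b) for $\omega\le0$.

\medskip\noindent\underline{\bf The cost in Eq.(\ref{eq:info}) with $\omega>0$.} Here constants may depend on $s,\omega,\phi_0,b,\rho$. If $S\le s$, then $\sum_t\log k_t=\int_1^\infty R(x)\,dx/x\le sn$, and so $w\le e^{Cn}$. The encoding at the start of \ref{app:apriori} gives $|\DD_r|\le n!\,e^{Cn}n^r$.

For a lower bound on $Z_r$, consider a binary tree whose non-leaf terms form a single path, with breadths $2,\dots,n$. Its $n!$ labellings give $Z_0\ge e^{-Cn}(n!)^{1+\omega}$. The insertion in Lemma \ref{lem:chem}, made with any pair $i,i'$, now multiplies the weight by at least $e^{-\phi_0}$. Hence $Z_q\ge cnZ_{q-1}$ for $1\le q\le r$, and $Z_r\ge e^{-Cn}(n!)^{1+\omega}n^r$. Therefore $\PP_r(S\le s)\le e^{Cn}(n!)^{-\omega}\to0$. \qed

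\section{The frequency of multiple inheritance \label{sec:multi}}

Theorem \ref{thm:main} leaves open the possibility that all excess links point to very narrow terms. The lower bound in Theorem \ref{thm:multi} rules this out, and we prove it now.

Let $r\ge1$. By Theorem \ref{thm:main} there is a constant $s$ with $\PP_{r-1}(S\le s)\ge1/2$. Take $\HH'\in\DD_{r-1}$ with $S\le s$, and let $1\le k\le n/\Lambda$. For each class $i$, form the sum of $\Lambda k/k_t$ over the terms above $i$ of breadth at least $\Lambda k$. These sums total $\Lambda kR(\Lambda k)\le sn$, so for at least half of the classes the sum is at most $2s$. By Lemma \ref{lem:cover}, at least $n/(4\Lambda k)$ $k$-links $g$ lie above such classes, and at least as many terms $v$ have breadth in $[k,\Lambda k)$.

For each pair $(g,v)$, subdivide $g$ by a new term and give it a second link, to $v$. No cycle is created, because $v$ is narrower than the tail of $g$. The energy rises by at most $\phi(2\Lambda k)+2As\le\phi(k)+C$. The new link is removable and has breadth at least $k$, and removing it recovers $\HH'$, $g$ and $v$. Hence
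\begin{equation}
Z_r\,\EE_rY(k)\;\ge\;c\,(n/k)^2e^{-\phi(k)}\,Z_{r-1}\;. \label{eq:low}
\end{equation}
Every breadth is at least $1$, so $X(1)=r$. Lemma \ref{lem:screen} with $k=1$, together with Eq.(\ref{eq:XY}), then gives $rZ_r\le Cn^2Z_{r-1}$. Substituting this in Eq.(\ref{eq:low}) and using $X\ge Y/2$ proves the lower bound.

The matching upper bound for $b=2$ is proved in \ref{app:binary}. For the cost in Eq.(\ref{eq:info}) with $\omega<0$, $b=2$ and equally likely classes, Theorems \ref{thm:main} and \ref{thm:multi} can be summarized as
\begin{equation}
\EE_rR(k)\;\asymp\;n\,k^{-1}\;,\qquad\EE_rX(k)\;\asymp\;r\,k^{-2-|\omega|}\qquad(1\le k\le cn)\;, \label{eq:summary}
\end{equation}
where $\asymp$ denotes equality up to constant factors, and the lower bound on $R$ comes from Eq.(\ref{eq:zipf}).

\section{Discussion and Conclusions \label{sec:conc}}

In the least-effort derivations of Zipf's law by Mandelbrot \cite{Mandelbrot} and by Ferrer i Cancho and Sol\'e \cite{FerrerSole}, the exponent $1$ is associated with a special value of a control parameter. In the present ensemble it holds throughout a phase: for every admissible cost, every bound on the number of children, and every finite density of excess links. The mechanism is the feedback between Eqs.(\ref{eq:XR}) and (\ref{eq:RX}). Giving a broad term a second parent makes that parent and all its ancestors broad too. This is cheap only near terms that are already broad, and there are few of those. Growth models in which parents are chosen uniformly \cite{PangMaslov,Mazzolini} have no such feedback.

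The results bear on the assessment of ontologies. Since the structural Zipf exponent is the same throughout the phase, it carries no information about the strength of the preference for specific terms. By Eq.(\ref{eq:summary}), that information does appear in the decay of multiple inheritance with breadth, at least for $b=2$. This decay can be measured from the graph alone. We have not tested it on real ontologies.

Our estimates hold up to constant factors, and we do not claim that $j\NN_{(j)}$ converges. For the same reason, the failure of Zipf's law in Theorem \ref{thm:conv} may be by a slowly growing factor only. We have also drawn the ontology first and annotated it afterwards, whereas the ensemble of \cite{HB} includes the annotation partition function in the weight. For $|{\mathcal O}|=\kappa n$ and $z=\hat zn^{-\lambda}$, including it subtracts $\psi(k)=\kappa k\log(1+\hat zk^{-\lambda})$ from the cost in Eq.(\ref{eq:info}). If $\lambda\ge1$ then $k\psi'(k)$ is bounded, and Theorem \ref{thm:main} still applies whenever $-\omega>\sup_k|k\psi'(k)|$. It does not cover that weighting for $\lambda<1$. Ontologies with unboundedly many children per term, and the exact decay of $\EE_rX(k)$ for $b>2$, remain open.

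\appendix

\section{\label{app:apriori}}

We first count shapes. Consider an unlabelled rooted DAG with ordered links, at most $Cn$ links in all, and excess $q$. A depth-first search encodes it as an ordered tree with at most $Cn$ edges, in which $q$ leaves are marked as pointers to nodes already visited. The number of such DAGs is therefore at most
\begin{equation}
e^{Cn}\,n^{q}\;. \label{eq:dfs}
\end{equation}

We now prove Lemma \ref{lem:apriori}. Given $\HH\in\DD_r$, take the terms of breadth at least $1$ together with all links leaving them, and give each link cut at level $1$ an end point of its own. Call these end points, and the leaves of breadth at least $1$, \emph{terminals}. Forgetting the leaf labels, we obtain an ordered rooted DAG $U$ of excess $q=X(1)$. Depth-first search numbers its terminals $1,\dots,p$, where $p\le Cn$. Also $p\ge2$, since neither a single leaf nor a link of breadth less than $1$ covers all the classes. The total breadth of the terminals is at most $p+n$.

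Replace $U$ by a binary tree with $p$ leaves and height $\lceil\log_2p\rceil$, whose shape depends only on $p$. Its $i$th leaf is identified with the term of $\HH$ represented by the $i$th terminal. Terms of breadth less than $1$ keep their degrees and breadths, and every other term of the new graph has one incoming link. So the result $\HH''$ lies in $\DD_{r-q}$. The pair $(U,\HH'')$ determines $\HH$, because $U$ determines $p$ and hence locates the binary tree in $\HH''$.

At depth $l$ the binary tree has at most $2^l$ new terms, of total breadth at most $p+n$. We have $\phi(k)\le A+A\sqrt k$ for all $k>0$. By the Cauchy--Schwarz inequality, the new terms therefore have total energy at most
\[
Ap+A\sum_{0\le l<\lceil\log_2p\rceil}\sqrt{2^l(p+n)}\;\le\;Cn\;.
\]
Let $Q(\HH)$ be the sum of $\log k_t$ over the non-leaf terms of breadth at least $1$. Since $a\log k-\phi(k)\le2A$ for $k\ge1$, we obtain
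\[
w(\HH)\,e^{aQ(\HH)}\;\le\;e^{Cn}\,w(\HH'')\;.
\]
Lemma \ref{lem:chem} gives $Z_{r-q}\le(C/n)^qZ_r$. Summing over $\HH$ with the help of Eq.(\ref{eq:dfs}),
\[
Z_r\,\EE_re^{aQ}\;\le\;e^{Cn}\sum_{q=0}^{r}n^{q}Z_{r-q}\;\le\;e^{Cn}Z_r\;.
\]
By Markov's inequality, $Q\le Cn$ with probability at least $1-e^{-n}$. Finally, $R(k)\le n/k+Q/\log k$ for all $k\ge2$. \qed

\section{\label{app:binary}}

We prove the upper bound in Theorem \ref{thm:multi}. Let $b=2$ and $r\ge1$. Write $Y(k)=Y_1+Y_2$, where $Y_1$ counts the links whose tail has exactly one incoming link. Such a tail is suppressed on removal. Lemmas \ref{lem:chem} and \ref{lem:screen}, and Eq.(\ref{eq:tilt}) with $\gamma=1$, give
\begin{equation}
\EE_rY_1\;\le\;\frac{Cr}{n^2}\,e^{-\phi(k)}\,\EE_{r-1}R(\delta k)^2\;\le\;C\,r\,k^{-2}e^{-\phi(k)}\;. \label{eq:Y1}
\end{equation}

Now let $u\to v$ be counted by $Y_2$. Then $d^+_u=2$, $d^-_u\ge2$, $d^-_v\ge2$ and $k_v\ge k$. Choose a link entering $u$. If it is not removable, its tail has one outgoing link and hence at least two incoming links. Choose one of those, and continue upwards. The process ends at a removable link $f$ of breadth at least $k$. This link determines $u$, which is the first term with two outgoing links met on descending from the head of $f$. So $Y_2$ is at most twice the number of links $f$ that arise in this way.

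Remove $f$. In the resulting ontology $\HH'$, call a term \emph{marked} if it has breadth at least $k$ and at least two incoming links, or if it is a parent of such a term. There are at most $3X(k)$ marked terms, and at most $4X(k)$ links enter them. Let $T$ consist of these terms and links, so that $|T|\le7X(k)$.

We claim that the head site of $f$ lies in $T$. The terms $u$ and $v$ survive the removal, and $v$ keeps its breadth and its number of incoming links. So $u$ is marked, which settles the case where $u$ is the head of $f$. Otherwise the head has one outgoing link. If it survives, it is marked by (iii). If it is suppressed, the head site is a link entering the next term on the path to $u$. That term is either $u$ or has one outgoing link, and in both cases it is marked. This proves the claim.

Lemmas \ref{lem:chem} and \ref{lem:screen} and Eq.(\ref{eq:weak}) now show that, for $k$ larger than a suitable constant,
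\[
\EE_rY_2\;\le\;\frac{Cr}{n^2}\,\EE_{r-1}\big[X(k)R(\delta k)\big]\;\le\;\tfrac12\,\EE_{r-1}X(k)+Cre^{-n}\;.
\]
For $1\le k\le n$ we have $e^{-n}\le Cn^{-2-A}\le Ck^{-2}e^{-\phi(k)}$. Combining this with Eqs.(\ref{eq:XY}) and (\ref{eq:Y1}),
\[
\EE_rX(k)\;\le\;C\,r\,k^{-2}e^{-\phi(k)}+\tfrac12\,\EE_{r-1}X(k)\;.
\]
Since $\EE_0X(k)=0$, induction on $r$ gives the required bound. For $k$ below the constant, it follows from $X(k)\le r$. \qed

\end{document}
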